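# The Limits of Realizability: A Cube-Root Law for Hierarchical Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Realizable Abstractions (Cipollone, Iocchi and Leonetti, 2025) give near-optimality guarantees for Hierarchical Reinforcement Learning, provided that each abstract action can be reproduced by one option from every entry state of a block. This work determines how accurately that requirement can be met. Consider a partition into $\bar S$ blocks whose entries have the same optimal value up to $\varepsilon$, whatever values are assigned to the neighboring blocks. One might expect an abstraction with error $O(\varepsilon)$. We prove that the best error is instead $\Theta(\min\{1,(\varepsilon\log\bar S)^{1/3}\})$ in the worst case. Deterministic options attain this rate, and stochastic options cannot improve it, even with two ground actions. The cube root also survives for options that remember a bounded number of bits about their entry. For each fixed small $\varepsilon$, recovering error $2\varepsilon$ takes $\Theta(\bar S)$ bits.

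## 1 Introduction

Hierarchical Reinforcement Learning (HRL) replaces a large Markov Decision Process (MDP) with a small abstract model. The states of this model are blocks of ground states, and its actions stand for options that cross a block. The model does not know where a block was entered, although the outcome of an option may depend on it.

Cipollone, Iocchi and Leonetti (2025), henceforth CIL, address this difficulty with two conditions. An abstraction is *realizable* if each abstract action has an option that nearly delivers the promised reward and exit probabilities from all entries. It is *admissible* if it underestimates no option. CIL prove that the value lost by planning in such an abstraction is at most linear in the realizability errors, and the guarantee of their algorithm RARL inherits these errors. They also observe that some partitions admit no accurate abstraction, for instance when one entry is much farther from an exit than another.

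This leaves open how small the errors can be made on a good partition. Suppose that the entries of each block are almost interchangeable for an optimal agent, regardless of which exits are valuable. *Must there be an equally accurate realizable abstraction?*

We show that an abstraction always exists, but that its error can be far larger than the difference between the entries. The obstruction is that entries can offer almost the same possibilities while no single good option behaves alike from all of them.

**Summary of contributions.** We measure a partition by its *entry gap* $\varepsilon$ (Definition 1). Our main result is a family of MDPs in which every abstraction has error $\Omega((\varepsilon\log\bar S)^{1/3})$ (Theorem 4). We match it with an existence theorem (Theorem 3). The existence theorem uses a relaxed form of admissibility, because the original form can be unsatisfiable even at $\varepsilon=0$ (Proposition 1). The lower bounds hold for both forms. We then bound what can be gained by giving options a random seed or a memory of their entry (Theorem 5 and Proposition 6).

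### Related work

**State-action abstractions.** The closest work is CIL, whose example of unequal distances gives an obstruction that is linear in the difference between entries. Abel et al. (2020) bound the value loss of options that terminate at block boundaries, and Lobel and Parr (2024) tighten such a bound. Jothimurugan et al. (2021) bound the loss by the variation of option outcomes within a region. These bounds take the accuracy of an option model as a hypothesis. We determine which accuracy is attainable.

**Compositional planning.** Solving a block for many assignments of exit values goes back to Hauskrecht et al. (1998) and Parr (1998). Wen et al. (2020) call these assignments exit profiles. Watanabe et al. (2024) approximate the Pareto curve of each entrance separately. Realizability asks for more, since one option must have one predictable outcome at all entrances.

**Techniques.** Theorem 3 is a quantitative, entropic version of the farthest-point argument of Straszewicz (1935). The gadget in Theorem 4 is inspired by the conflict between continuity and path independence in choice theory (Kalai and Megiddo, 1980; Ahn et al., 2018). Theorem 5 uses the standard information bound for random access codes (Ambainis et al., 2002). Proposition 6 applies stochastic smoothing (Abernethy et al., 2014) and a minimax argument in the style of Blackwell (1953).

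## 2 Preliminaries

**Decision processes.** The ground MDP $\mathbf M$ is finite, with rewards in $[0,1]$, discount factor $\gamma$ and initial distribution $\mu$. None of our bounds depends on its size. A mapping $\phi$ partitions its states into $\bar S\ge2$ blocks, and we write $d:=\bar S-1$.

For distinct blocks $\bar s_p$ and $\bar s$, the *entries* $\mathcal E_{\bar s_p\bar s}$ are the states of $\bar s$ reachable in one step from $\bar s_p$. A dummy predecessor $\star$ accounts for the start, so $\mathcal E_{\star\bar s}$ is the support of $\mu$ in $\bar s$. We call $\bar s_p\bar s$ a *pair* if it has at least one entry.

**Options.** An option is a policy that runs from an entry until the first time $\tau$ at which it leaves the block. It is *Markov* if its action distribution depends only on the current state. The *outcome* of option $o$ at $s$ is $x^o(s)=(r^o(s),p^o(s))$, where

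$$r^o(s):=(1-\gamma)\,\mathbb E\sum_{t<\tau}\gamma^tR(s_t,a_t),\qquad p^o(s)_{\bar s'}:=\mathbb E\big[\gamma^\tau\,\mathbb I(\phi(s_\tau)=\bar s')\big]\quad(\bar s'\ne\bar s).$$

In the notation of CIL, these are $(1-\gamma)V^o_{\bar s}(s)$ and $h^o_{\bar s}(\bar s'\mid s)/(1-\gamma)$. Every outcome belongs to

$$\mathcal U:=\{(r,p)\in\mathbb R_{\ge0}^{1+d}:\ \|p\|_1\le\gamma,\ r+\|p\|_1\le1\}.$$

**Exit profiles.** An *exit profile* $w\in[0,1]^d$ assigns a normalized value to each other block. For $x=(r,p)$, let

$$g(x,w):=r+w\cdot p,\qquad W_s(w):=\max_o g(x^o(s),w).$$

For each $w$, one deterministic Markov option attains this maximum at all states of the block, even among history-dependent policies (Puterman, 1994).

**Abstract models.** An *abstract model* assigns to each pair a finite nonempty subset of $\mathcal U$, whose elements are its *abstract actions*. An abstract policy selects one action $\tilde x$ per pair. Its normalized value is the solution of $\bar U(\bar s_p\bar s)=g(\tilde x,\bar U(\bar s\,\cdot))$, with $\bar U:=0$ where there are no entries. This value lies in $[0,1]$.

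CIL use second-order MDPs with a discount factor $\bar\gamma\le\gamma$. Their conditions involve only the discounted reward $\tilde V$ and exit occupancy $\tilde h$ obtained by repeating an abstract action until the abstract state changes. The vectors $((1-\gamma)\tilde V,\ \tilde h/(1-\gamma))$ lie in $\mathcal U$, so each of their abstractions gives an abstract model. Conversely, every abstract model is a second-order MDP with two auxiliary absorbing states (Appendix A).

**Realizable Abstractions.** In this notation, CIL impose the following conditions at every pair, with deterministic Markov options.

- *$(\alpha,\beta)$-realizability.* For each abstract action $(\tilde r,\tilde p)$, some option $o$ satisfies $\tilde r-r^o(s)\le\alpha$ and $\tilde p-p^o(s)\le\beta/(1-\gamma)$, coordinatewise, at all entries $s$.
- *Admissibility.* For each option $o$, some abstract action $\tilde x$ satisfies $\tilde x\ge x^o(s)$, coordinatewise, at all entries $s$.

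## 3 Limits of Realizable Abstractions

We first quantify how different the entries of a block are to an optimal agent.

**Definition 1.** The *entry gap* of $(\mathbf M,\phi)$ is the maximum of $|W_s(w)-W_{s'}(w)|$ over all pairs, all entries $s,s'$ of that pair, and all exit profiles $w$.

As an example, take a block with two initial states and no rewards. From both states, action *left* leads to an absorbing block $L$, and action *right* leads to an absorbing block $R$. The entry gap is zero, and merging the two states is an MDP homomorphism. However, an option may go left from one state and right from the other. Admissibility then requires one abstract action that promises both exits.

**Proposition 1.** *Some partition has entry gap zero, is induced by an MDP homomorphism, and has no admissible abstraction.*

This corrects the statement of CIL that homomorphisms are admissible, whose proof treats only options that use one action throughout a block. It also shows that an existence theorem needs a weaker condition. We require optimism only about values.

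**Definition 2.** An abstract model has *error at most $\rho$* if the following hold at every pair.

- **(R)** Each abstract action $\tilde x$ has a Markov option $o$, called its realization, such that $g(\tilde x,w)\le g(x^o(s),w)+\rho$ for all entries $s$ and profiles $w$.
- **(A)** $W_s(w)\le\max_{\tilde x}g(\tilde x,w)+\rho$ for all entries $s$ and profiles $w$.

We write $\rho^*(\mathbf M,\phi)$ for the infimum of the error over all abstract models.

This definition includes the abstractions of CIL and retains a near-optimality guarantee. All proofs are in the appendices.

**Proposition 2.**

1. *An admissible, $(\alpha,\beta)$-realizable abstraction has error at most $\alpha+d\beta/(1-\gamma)$.*
2. *If a model has error at most $\rho$, the realization of its optimal policy is $2\rho/(1-\gamma)^2$-optimal in $\mathbf M$.*
3. *The entry gap is at most $2\rho^*(\mathbf M,\phi)$.*

For comparison, the loss guaranteed by CIL at $\bar\gamma=\gamma$ is $(\alpha+\bar S\beta/(1-\gamma))/(1-\gamma)^2$. Thus $\rho$ is the quantity that drives their bound.

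**The cube-root law.** By Proposition 2, a small entry gap is necessary for an accurate abstraction. It is also sufficient.

**Theorem 3.** *If the entry gap is at most $\varepsilon\ge0$, some abstract model has error at most $\varepsilon+2(\varepsilon\ln\bar S)^{1/3}$, with deterministic realizations.*

In particular, a model with no error exists exactly when the entry gap is zero. Our main result shows that both the exponent and the logarithm are unavoidable.

**Theorem 4.** *There is an absolute constant $c_1>0$ with the following property. For every $\bar S\ge4$ and $\varepsilon\in(0,1]$, some MDP with two actions and $1/(1-\gamma)=O(\log\bar S)$ has a partition into $\bar S$ blocks with entry gap at most $\varepsilon$ and*

$$\rho^*(\mathbf M,\phi)\ \ge\ c_1\min\{1,(\varepsilon\ln\bar S)^{1/3}\}.$$

*In particular, $\alpha+d\beta/(1-\gamma)$ obeys this lower bound for every admissible, $(\alpha,\beta)$-realizable abstraction on this partition.*

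With $\bar S\ge e^{1/\varepsilon}$ blocks, the error can therefore be a constant, however small the entry gap is. All entries of the hard block are initial states, so an abstract model of order higher than two has no further history to use.

The error also has a direct meaning in returns. The exits in our construction are absorbing. If they pay the rewards $w$ at each step, then $g(x^o(s),w)/(1-\gamma)$ is the return of $o$. For some such task and some entry, every model either underestimates the optimum or promises more than one of its realizations delivers.

**Where the exponent comes from.** Let an entry lead to one of about $n$ decisions between two exits. The reward differences in these decisions are spaced $1/n^2$ apart. Replacing one decision by its neighbor gives a second entry, whose optimal values differ by only about $1/n^3$. An option that ignores the rewards loses about $1/n$. A deterministic option that follows them switches exit somewhere, and a replacement at that point changes its exit distribution by about $1/n$.

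A stochastic option could switch gradually, and excluding this is the main difficulty. We use a third exit and identities such as

$$\max\{\max(a,b)+b,\ \max(a,c)+c\}=\max(a,b,c)+\max(b,c).$$

The two sides describe decision problems with identical optimal values. A Markov option that randomizes evenly on the shared subproblems cannot respect all our identities at once. Finally, we repeat the construction on about $\log\bar S$ levels. Losses add up over the levels, while each entry alters only one.

## 4 Options with memory

Theorem 4 suggests enlarging the class of options.

**Definition 3.** A *$b$-bit option* draws a random seed independently of its entry. It then observes the entry, chooses its first action, and writes a possibly random message in $\{0,1\}^b$. Later actions may depend on the seed, the message and the whole trajectory from time $1$ onward. We write $\rho_b^*(\mathbf M,\phi)$ for the infimum of the error when (R) allows these options.

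Mixtures of Markov options are $0$-bit options. Controllers with $2^b$ internal states are $b$-bit options.

**Theorem 5.** *There are absolute constants $c_2,c_3>0$ such that, for all $\varepsilon\in(0,1]$ and integers $b\ge0$:*

1. *If $\bar S\ge c_3(b+1)\varepsilon^{-4/3}$, some instance with $\bar S$ blocks and entry gap at most $\varepsilon$ has $\rho_b^*\ge c_2\varepsilon^{1/3}$.*
2. *If $\bar S\ge9$, some instance with $\bar S$ blocks and entry gap at most $\varepsilon$ has $\rho_0^*\ge c_2\min\{\varepsilon^{1/3},\varepsilon^{1/2}\bar S^{1/4}\}$.*

*In both cases $\gamma=1/2$, and the hard block is left after three steps.*

**Proposition 6.** *Let the entry gap be at most $\varepsilon\in(0,1]$. Then $\rho_0^*\le10\,\varepsilon^{1/2}d^{1/4}$. Moreover, $\rho_b^*\le2\varepsilon$ whenever $b\ge d\log_2\lceil1/\varepsilon\rceil$.*

The resulting worst-case errors are as follows.

| Options | Range | Error |
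|---|---|---|
| Markov | $\bar S\ge4$ | $\Theta(\min\{1,(\varepsilon\log\bar S)^{1/3}\})$ |
| $0$-bit | $9\le\bar S\le\varepsilon^{-2/3}$ | $\Theta(\varepsilon^{1/2}\bar S^{1/4})$ |
| $b$-bit | $b+1\le\varepsilon^{4/3}\bar S/c_3$ | $\Omega(\varepsilon^{1/3})$ and $O((\varepsilon\log\bar S)^{1/3})$ |
| $b$-bit | $b\ge d\log_2\lceil1/\varepsilon\rceil$ | at most $2\varepsilon$ |

A seed improves the exponent from $1/3$ to $1/2$ when there are few blocks. The improvement disappears at about $\varepsilon^{-2/3}$ blocks. For each sufficiently small fixed $\varepsilon$, the memory needed to reach error $2\varepsilon$ is linear in $\bar S$.

## 5 Conclusion

A partition admits an accurate abstraction exactly when its entries have similar optimal values for all exit profiles. In the worst case, the conversion between these two properties costs a cube root, and bounded memory does not remove this cost.

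Our results concern the accuracy of abstract models on a given partition, and hence the guarantees derived from that accuracy. They do not exclude good policies of options, since an optimal ground policy always defines one. It remains open whether the factor $(\log\bar S)^{1/3}$ is necessary for options with memory.

# Appendices

## A Properties of abstract models

**Representation as a second-order MDP.** Add two absorbing states with rewards $0$ and $1$. For an abstract action $(r,p)$, let $\theta:=r/(1-\|p\|_1)\in[0,1]$. The action pays $\theta$ and moves to each $\bar s'$ with probability $p_{\bar s'}/\gamma$. The remaining probability is split between the absorbing states, with a fraction $\theta$ going to the rewarding one. The normalized reward from the first step and the absorbing states is $(1-\gamma)\theta+(\gamma-\|p\|_1)\theta=r$. Where there are no entries, use the action $(0,0)$.

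**Proof of Proposition 1.** Use the example after Definition 1. The option that goes left from the first entry and right from the second has $p_L=\gamma$ at the first and $p_R=\gamma$ at the second. An abstract action dominating both outcomes has $\|\tilde p\|_1\ge2\gamma$, so it is not in $\mathcal U$. ∎

**Proof of Proposition 2.** For part 1, summing the realizability inequalities with weights $1$ and $w$ gives (R). Admissibility, applied to an option that is optimal for $w$, gives (A).

For part 2, let $\bar U$ be the optimal abstract value. Let $U(\bar s_p,s)$ be the normalized value of the realized policy at $s\in\mathcal E_{\bar s_p\bar s}$. Let $\Delta$ be the maximum of $(\bar U(\bar s_p\bar s)-U(\bar s_p,s))_+$ over pairs and entries. If $o$ is the option used at this pair, then (R) gives

$$U(\bar s_p,s)=r^o(s)+\mathbb E[\gamma^\tau U(\bar s,s_\tau)]\ge g(x^o(s),\bar U(\bar s\,\cdot))-\gamma\Delta\ge\bar U(\bar s_p\bar s)-\rho-\gamma\Delta.$$

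Hence $\Delta\le\rho/(1-\gamma)$. Next let $U^*:=(1-\gamma)V^*$, and let $\Delta'$ be the maximum of $(U^*(s)-\bar U(\bar s_p\bar s))_+$. Running an optimal ground policy until it leaves the block and using (A), we get

$$U^*(s)\le W_s(\bar U(\bar s\,\cdot))+\gamma\Delta'\le\bar U(\bar s_p\bar s)+\rho+\gamma\Delta'.$$

Hence $\Delta'\le\rho/(1-\gamma)$. Add the two bounds at the initial states and divide by $1-\gamma$.

For part 3, (A) and (R) give $W_s(w)\le\max_{\tilde x}g(\tilde x,w)+\rho\le W_{s'}(w)+2\rho$. ∎

**Proof of Theorem 3.** Assume first that $\varepsilon>0$. Let $\Lambda:=\ln(1+d)=\ln\bar S$ and $\lambda:=(\varepsilon\Lambda)^{1/3}$. Every model has error at most $1$, so we may assume $\lambda\le1$. For $p\ge0$ with $\|p\|_1\le1$, define

$$\Psi(p):=\frac1\Lambda\sum_{i=1}^d\int_0^{p_i}\ln(1+d\,t)\,\mathrm dt.$$

Then $\Psi(p)\in[0,1]$ and $\nabla\Psi(p)\in[0,1]^d$. By the Cauchy–Schwarz inequality,

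$$z^\top\nabla^2\Psi(p)\,z=\frac1\Lambda\sum_i\frac{z_i^2}{p_i+1/d}\ge\frac{\|z\|_1^2}{2\Lambda}.\tag{1}$$

Fix a pair. Let $X$ be the finite set of outcomes of deterministic Markov options at its entries. For each profile $w$, choose a maximizer $\tilde x=(\tilde r,\tilde p)$ over $X$ of

$$F_w(x):=g(x,(1-\lambda)w)+\lambda\Psi(p).$$

These maximizers are the abstract actions. Since $|F_w(x)-g(x,w)|=\lambda|\Psi(p)-w\cdot p|\le\lambda$, condition (A) holds with $2\lambda$.

To verify (R), let $w':=(1-\lambda)w+\lambda\nabla\Psi(\tilde p)$, which is an exit profile. Maximality of $\tilde x$, Taylor's theorem and (1) give, for every $x=(r,p)\in X$,

$$0\ge F_w(x)-F_w(\tilde x)\ge g(x,w')-g(\tilde x,w')+\frac{\lambda}{4\Lambda}\|p-\tilde p\|_1^2.\tag{2}$$

Let $o$ be a deterministic Markov option that is optimal for $w'$ at all states. The action $\tilde x$ is an outcome at some entry. Therefore, at every entry $s$,

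$$g(x^o(s),w')=W_s(w')\ge g(\tilde x,w')-\varepsilon.$$

By (2), $\|p^o(s)-\tilde p\|_1\le2\sqrt{\varepsilon\Lambda/\lambda}=2\lambda$. For every profile $v$, it follows that

$$g(\tilde x,v)-g(x^o(s),v)\le\varepsilon+(v-w')\cdot(\tilde p-p^o(s))\le\varepsilon+2\lambda.$$

If the entry gap is zero, apply this argument with $\varepsilon\downarrow0$. Only finitely many models and realizations can arise, so one choice has error zero. ∎

Both lower bounds use the next lemma. Let $w^\circ:=(\frac12,\dots,\frac12)$, and define the *regret* of $o$ at $s$ as $\mathrm{reg}^o(s):=W_s(w^\circ)-g(x^o(s),w^\circ)$.

**Lemma 7.** *If a model has error at most $\rho$ with a given class of options, then each pair has an option $o$ in that class such that, for all entries $s,s'$,*

$$\mathrm{reg}^o(s)\le2\rho\qquad\text{and}\qquad\|p^o(s)-p^o(s')\|_1\le8\rho.$$

*Proof.* Let $\tilde x$ maximize $g(\cdot,w^\circ)$ among the abstract actions, and let $o$ realize it. Maximizing over $w$ in (R) gives

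$$g(\tilde x,w^\circ)-g(x^o(s),w^\circ)+\tfrac12\|\tilde p-p^o(s)\|_1\le\rho.$$

Together with (A), this gives $\mathrm{reg}^o(s)+\frac12\|\tilde p-p^o(s)\|_1\le2\rho$. Both terms are nonnegative, and the triangle inequality concludes the proof. ∎

Let $Q$ be the normalized optimal action value under $w^\circ$. Telescoping gives the usual identity

$$\mathrm{reg}^o(s)=\mathbb E\sum_{t<\tau}\gamma^t\big(W_{s_t}(w^\circ)-Q(s_t,a_t)\big),\tag{3}$$

in which every summand is nonnegative.

In both constructions below, each exit is an absorbing state with reward zero and forms its own block. All remaining states form one block, and $\mu$ is uniform on the designated entries. We add unreachable absorbing blocks when more blocks are needed. Unspecified rewards are zero, and actions are duplicated so that all states have the same action set.

## B Lower bound for Markov options

**Proof of Theorem 4.** For integers $m,n\ge1$, we construct an instance with $3^m+1$ blocks, entry gap at most $1/(mn^3)$, and $\rho^*\ge1/(23040\,n)$. The theorem follows by taking

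$$m:=\lfloor\log_3(\bar S-1)\rfloor\ge\tfrac13\ln\bar S,\qquad n:=\lceil(m\varepsilon)^{-1/3}\rceil\le2\max\{1,(m\varepsilon)^{-1/3}\}.$$

Set $\gamma:=1-1/(10m)$, so that $\gamma^{5m}\ge1/2$.

**Stages.** Each word $v$ over $\{1,2,3\}$ with $|v|\le m$ has a *root* state. The roots with $|v|=m$ are the exits. Each shorter word has a *stage*, which consists of its root and the following states.

For $|k|\le2n$, the *offers* $\mathsf a_k,\mathsf b_k,\mathsf c_k$ pay $(k+2n)/(4n^2)\in[0,1]$. They move to the roots of $v1,v2,v3$, respectively. Write $X\vee Y$ for a state whose two actions lead to $X$ and $Y$. Write $X\oplus Y$ for a state that moves to each with probability $1/2$. For $|k|,|l|\le2n$, the stage contains

$$\mathsf A_k:=\mathsf a_0\vee\mathsf b_k,\qquad\mathsf B_l:=\mathsf a_0\vee\mathsf c_l,\qquad\mathsf C_{k,l}:=\mathsf b_k\vee\mathsf c_l,$$

$$\mathsf T_{k,l}:=\mathsf A_k\vee\mathsf c_l,\qquad\mathsf T'_{k,l}:=\mathsf B_l\vee\mathsf b_k,$$

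$$\mathsf Y_{k,l}:=(\mathsf a_0\oplus\mathsf C_{k,l})\vee(\mathsf b_k\oplus\mathsf c_l),\qquad\mathsf Z_{k,l}:=(\mathsf A_k\oplus\mathsf b_k)\vee(\mathsf B_l\oplus\mathsf c_l).$$

Within a stage, repeated occurrences of a symbol denote the same state.

We assign time $0$ to the root, time $1$ to $\mathsf T,\mathsf T',\mathsf Y,\mathsf Z$, time $2$ to the $\oplus$ states, time $3$ to $\mathsf A,\mathsf B,\mathsf C$, and time $4$ to the offers. Transitions that skip a time are padded with deterministic waiting states. Every stage then takes exactly five steps.

The root moves to a uniformly random item of the *base list* $\mathcal L$, which contains:

- $\mathsf A_k$ and $\mathsf B_k$ for each $|k|\le n$;
- two copies of $\mathsf C_{k,0}$ for each $|k|\le2n$;
- two copies of $\mathsf a_0$.

Its length is $N:=12n+6\le18n$.

**Variants.** A *variant* is a list obtained from $\mathcal L$ by one of the following edits.

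- A *shift* replaces $\mathsf A_k$ by $\mathsf A_{k+1}$, or $\mathsf B_k$ by $\mathsf B_{k+1}$, for one $k$ with $-n\le k<n$.
- A *rewrite* chooses $|k|,|l|\le n$ and removes the six items $\mathsf A_k,\mathsf B_l,\mathsf C_{k-l,0},\mathsf C_{k-l,0},\mathsf a_0,\mathsf a_0$. It inserts $\mathsf Y_{k,l},\mathsf Y_{k,l},\mathsf a_{-l},\mathsf a_{-l}$, together with one of

$$(\mathsf T_{k,l},\mathsf C_{k,l}),\qquad(\mathsf T'_{k,l},\mathsf C_{k,l}),\qquad(\mathsf Z_{k,l},\mathsf Z_{k,l}).\tag{4}$$

**Entries.** One entry, $s^\circ$, is the root of the empty word. There is one more entry for each level $0\le j<m$ and each assignment of variants $(\mathcal L_v)_{|v|=j}$. To build it, make fresh copies of all stages with $|v|<j$ and of all roots with $|v|=j$. The copied root of such a word $v$ draws uniformly from $\mathcal L_v$, and moves to the corresponding state of the *original* stage $v$. The entry is the copied root of the empty word.

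**The entry gap.** Fix a profile and a stage. Increasing the index of an offer by one increases its normalized optimal value by $\theta:=(1-\gamma)/(4n^2)$. Evaluate each list item on the values of the offers, reading $\vee$ as a maximum and $\oplus$ as an average. The optimal value of a root is $\gamma^4$ times the average evaluation of its list.

Fix $k,l$, omit these indices, and identify states with their evaluations. Both $\mathsf T$ and $\mathsf T'$ equal the largest of $\mathsf a_0,\mathsf b_k,\mathsf c_l$, while $2\mathsf Y$ is the sum of the two largest. Hence

$$\mathsf A+\mathsf B+\mathsf C=\mathsf T+2\mathsf Y.$$

If $\mathsf c_l\ge\mathsf b_k$, then $2\mathsf Z=\mathsf B+\mathsf c_l=\mathsf T+\mathsf C$. The other case is symmetric, so $2\mathsf Z=\mathsf T+\mathsf C$ always. Also, $\mathsf C_{k-l,0}=\mathsf C-l\theta$ and $\mathsf a_{-l}=\mathsf a_0-l\theta$. In every rewrite, the removed items and the inserted items therefore both sum to $\mathsf A+\mathsf B+2\mathsf C+2\mathsf a_{-l}$.

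Thus a rewrite preserves the value of the root. A shift increases it by an amount in $[0,\theta/N]$. The earlier stages are monotone and nonexpansive in these values. Consequently, the entry gap is at most $\theta/N\le1/(mn^3)$.

**Consistency across entries.** Suppose that some model has error at most $\rho:=1/(1280N)$, and take the Markov option $o$ of Lemma 7. Every trajectory exits at time $5m$. The distributions of the exit word from any two entries are therefore within $16\rho$ in $\ell_1$.

For a state $X$ of the original stage $v$, let $f(X)\in\mathbb R^3$ be the distribution of the next letter under $o$, starting from $X$. It does not depend on how $X$ was reached, because $o$ is Markov. Let $F_v(\mathcal L')$ be the sum of $f$ over a list $\mathcal L'$, and define

$$\Delta_v:=\max_{\text{variants }\mathcal L'}\|F_v(\mathcal L')-F_v(\mathcal L)\|_1.$$

Fix a level $j$, and consider the entry that assigns a maximizing variant $\mathcal L_v$ to every word of length $j$. Let $q(v)$ and $q'(v)$ be the probabilities of the prefix $v$ from $s^\circ$ and from this entry. The prefixes of length $j+1$ have distributions $q(v)F_v(\mathcal L)/N$ and $q'(v)F_v(\mathcal L_v)/N$. Taking prefixes does not increase $\ell_1$ distances, so

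$$\sum_{|v|=j}q(v)\Delta_v\le\sum_{|v|=j}\|q'(v)F_v(\mathcal L_v)-q(v)F_v(\mathcal L)\|_1+N\sum_{|v|=j}|q(v)-q'(v)|\le32N\rho=\frac1{40}.$$

By Markov's inequality, the words with $\Delta_v<2/27$ have $q$-mass greater than $1/2$ at every level.

**Regret.** Fix such a word $v$. By Lemma 8 below, one of the sequences $f_1(\mathsf A_k)$ and $f_1(\mathsf B_k)$ stays on one side of $1/2$. Say it is the first, as the other case is identical.

Under $w^\circ$, the roots of $v1,v2,v3$ have equal optimal values. Choosing the offer with the lower reward at $\mathsf A_k$ thus has action gap $\gamma|k|\theta$. The option makes this choice with probability at least $1/2$, either for all $k=1,\dots,n$ or for all $k=-1,\dots,-n$. Stage $v$ therefore contributes to (3), at $s^\circ$, at least

$$\frac{q(v)}N\cdot\frac12\cdot\gamma^{5|v|+4}\,\theta\sum_{k=1}^nk\ \ge\ \frac{q(v)\,\theta n^2}{8N}=\frac{q(v)}{320\,mN}.$$

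Summing over these words and the $m$ levels gives $\mathrm{reg}^o(s^\circ)>1/(640N)=2\rho$. This contradicts Lemma 7. Hence $\rho^*\ge1/(1280N)\ge1/(23040\,n)$. ∎

**Lemma 8.** *If $\Delta_v<2/27$, then one of the sequences $(f_1(\mathsf A_k))_{|k|\le n}$ and $(f_1(\mathsf B_k))_{|k|\le n}$ lies entirely in $[0,\frac12]$ or entirely in $[\frac12,1]$.*

*Proof.* Write $\Delta:=\Delta_v$, and suppose that both sequences cross $1/2$. The shifts show that consecutive terms differ by at most $\Delta/2$. So there are $k,l$ with

$$|f_1(\mathsf A_k)-\tfrac12|\le\Delta/4,\qquad|f_1(\mathsf B_l)-\tfrac12|\le\Delta/4.\tag{5}$$

Fix these indices, and let $t:=f(\mathsf T)$ and $t':=f(\mathsf T')$. Comparing the three rewrites in (4) with one another gives

$$\|t-t'\|_1\le2\Delta,\qquad\|2f(\mathsf Z)-t-f(\mathsf C)\|_1\le2\Delta.\tag{6}$$

From $\mathsf T$, the letters $1$ and $2$ are reached only through $\mathsf A_k$. By (5), $t_1-t_2\le\Delta/2$. Likewise $t'_1-t'_3\le\Delta/2$, and then (6) gives $t_1-t_3\le5\Delta/2$. Since $t_1+t_2+t_3=1$, we obtain $t_1\le\frac13+\Delta$.

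On the other hand, $2f_1(\mathsf Z)$ is a convex combination of $f_1(\mathsf A_k)$ and $f_1(\mathsf B_l)$, so it is at least $\frac12-\Delta/4$. The second vector in (6) has coordinate sum zero, so its first coordinate is at most $\Delta$. As $f_1(\mathsf C)=0$,

$$\tfrac12-\tfrac\Delta4\le2f_1(\mathsf Z)\le t_1+\Delta\le\tfrac13+2\Delta.$$

This forces $\Delta\ge2/27$. ∎

## C Bounds for options with memory

**Proof of Theorem 5.** Let $\delta\in(0,\frac14]$, let $D\ge4$ be a power of two, and let $K:=1+\lfloor(72/\delta)^2b\rfloor$. We construct an instance with $2KD+1$ blocks such that

$$\text{entry gap}\le\delta^2\max\{\delta,D^{-1/2}\},\qquad\rho_b^*\ge\delta/3072.\tag{7}$$

For part 1, take $\delta:=\varepsilon^{1/3}/4$ and the least $D\ge4\varepsilon^{-2/3}$. Then $2KD+1=O((b+1)\varepsilon^{-4/3})$. For part 2, we have $K=1$. Take the largest $D$ with $2D+1\le\bar S$, so that $D\ge\bar S/4$, and let $\delta:=\frac14\min\{\varepsilon^{1/3},\varepsilon^{1/2}D^{1/4}\}$. In both cases, (7) gives the claim.

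**Construction.** On $\mathbb R^D$, use $\langle u,z\rangle:=\frac1D\sum_ju_jz_j$ and its norm $\|\cdot\|$. Let $\mathcal H\subseteq\{\pm1\}^D$ be the rows of a Hadamard matrix, which are orthonormal. Let $\mathcal G\subseteq[-1,1]^D$ be a finite $2\delta$-net of $[-1,1]^D$. Set $\gamma:=1/2$. We list the states from last to first.

- **Exits** are labeled by $(i,j,\eta)\in[K]\times[D]\times\{\pm1\}$.
- **Gates** have the same labels. At gate $(i,j,\eta)$, action *keep* pays $\delta$ and moves to exit $(i,j,\eta)$. Action *flip* pays nothing and moves to exit $(i,j,-\eta)$. To *play* a vector $z\in[-1,1]^D$ at index $i$ means to move to gate $(i,j,\eta)$ with probability $(1+\eta z_j)/(2D)$.
- **Menus** consist of an index $i$ and a subset of $\mathcal H$ of size $2$ or $3$. Each action plays one of these rows at index $i$.
- **Compensators** are labeled by $(i,y)\in[K]\times\mathcal H$. Action $v\in\mathcal G$ pays $\frac\delta{16}(1-\|v\|^2)$ and plays $\frac v2-2\delta y\,\mathbb I(\langle v,y\rangle>0)$ at index $i$.
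- **Entries** are all sequences $(y_i,\sigma_i)_{i\in[K]}$ with $y_i\in\mathcal H$ and $\sigma_i\in\{2,3\}$.

At an entry, every action draws $i$ uniformly and moves to a state with index $i$, as follows.

- With probability $1/2$, it moves to the compensator $(i,y_i)$.
- With probability $\delta$, it moves to a *planted* menu, uniform among those of size $\sigma_i$ that contain $y_i$.
- With probability $1/2-\delta$, it moves to a *decoy* menu, with uniform size in $\{2,3\}$ and uniform contents.

Planted and decoy menus are drawn from the same set of states, so the option does not observe which branch occurred.

**The entry gap.** Fix a profile $w$. Gate $(i,j,\eta)$ has optimal value $\frac12\max\{\delta+w_{i,j,\eta},\,w_{i,j,-\eta}\}$. The values for the two signs differ by at most $\delta/2$. We can thus write them as $G_{ij}+\frac\delta4\eta u_{ij}$, with $u_i\in[-1,1]^D$. An action that pays $R$ and plays $z$ at index $i$ has value

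$$\frac1{2D}\sum_jG_{ij}+\frac\delta8\Big(\langle u_i,z\rangle+\frac{4R}\delta\Big).$$

Call the expression in parentheses its *score*. Fix $i$, and write $u:=u_i$, $y:=y_i$ and $t:=\langle u,y\rangle$.

In a planted menu, each row $z\ne y$ is uniform on $D-1$ orthonormal vectors. Bessel's inequality gives $\mathbb E|\langle u,z\rangle|\le(D-1)^{-1/2}$. The expected best score is therefore within $2(D-1)^{-1/2}\le3D^{-1/2}$ of $t_+$.

At the compensator, action $v$ has score $\frac14(1+\|u\|^2)-2\delta t_++E(v)$, where

$$E(v):=2\delta\big(t_+-t\,\mathbb I(\langle v,y\rangle>0)\big)-\tfrac14\|u-v\|^2.$$

The expression multiplying $2\delta$ is nonnegative. When it is positive, it equals $|t|$ and $t\langle v,y\rangle\le0$, so it is at most $|\langle u-v,y\rangle|\le\|u-v\|$. Hence $E(v)\le\max_x(2\delta x-x^2/4)=4\delta^2$. A net point nearest to $u$ has $E(v)\ge-\delta^2$.

When we average the three branches, the terms $\delta t_+$ and $-\delta t_+$ cancel. The decoy term does not depend on the entry. The expected best score thus varies across entries by at most $\frac52\delta^2+6\delta D^{-1/2}$. Averaging over $i$ and multiplying by $\gamma\delta/8$ proves the first inequality in (7).

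**A test on the exit.** Let a model have error at most $\rho$ with $b$-bit options, and take $o$ from Lemma 7. Every trajectory exits at time $3$, so the exit distributions from any two entries are within $64\rho$ in $\ell_1$. A flip contributes $\delta/8$ to (3). From each entry, it therefore has probability at most $16\rho/\delta$.

Draw the entry uniformly, and call the resulting law $\mathbb P$. For the exit $(i,j,\eta)$ that is reached, define

$$\Phi:=(-1)^{\sigma_i}\,(y_i)_j\,\eta.$$

If the exit were drawn from the exit distribution of one fixed entry, the mean of $\Phi$ would be zero. Therefore,

$$\mathbb E_{\mathbb P}\Phi\le64\rho.\tag{8}$$

**Removing the message.** Let $s$ be the entry, $\xi$ the seed and $M$ the message. The law of the trajectory after the entry is determined by $(\xi,M,i,y_i,\sigma_i)$. Define $\mathbb Q$ by replacing $(y_i,\sigma_i)$ with a fresh uniform sample after $M$ is written and $i$ is drawn. The fresh sample is used both in the transition and in $\Phi$. The $K$ coordinates of $s$ are independent, and $s$ is independent of $\xi$. Hence

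$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\frac1K\sum_{i=1}^KI\big((y_i,\sigma_i);(\xi,M)\big)\le\frac{I(s;M\mid\xi)}K\le\frac{b\ln2}K,$$

where both laws are restricted to $(\xi,M,i,y_i,\sigma_i)$ and the later trajectory. By Pinsker's inequality, their total variation distance is at most $\kappa:=\sqrt{b/K}\le\delta/72$.

Under $\mathbb Q$, the compensator and decoy branches contribute zero to the mean of $\Phi$, because $\sigma_i$ is then uniform and independent of $y_i$ and the exit. In the planted branch, the menu has the same law as a decoy. Given the menu and $(\xi,M,i)$, the row $y_i$ is uniform on the menu. The option therefore plays $y_i$ with probability $1/\sigma_i$, and otherwise plays an orthogonal row. If $\Phi$ were computed with the sign of the gate, its mean in this branch would be

$$\tfrac12\big(\tfrac12-\tfrac13\big)=\tfrac1{12}.$$

Under $\mathbb Q$, the conditional probability of a flip is the same in the planted and decoy branches. Together they have probability $1/2$, so this conditional probability is at most $2\,\mathbb Q(\text{flip})\le32\rho/\delta+2\kappa$. A flip changes $\Phi$ by $2$. Using (8), we obtain

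$$\frac\delta{12}-64\rho-4\delta\kappa\ \le\ \mathbb E_{\mathbb Q}\Phi\ \le\ 64\rho+2\kappa.$$

Since $4\delta\le1$ and $3\kappa\le\delta/24$, this gives $128\rho\ge\delta/24$. The second inequality in (7) follows. ∎

**Proof of Proposition 6.** Fix a pair and one of its entries, $s^\circ$. For each profile $v$, let $o_v$ be the first deterministic Markov option, in a fixed order, that is optimal for $v$ at all states. Both $g(x,\cdot)$ and $W_s$ are $1$-Lipschitz in the maximum norm.

*Seeds.* Let $\lambda:=\varepsilon^{1/2}d^{1/4}\ge\varepsilon$. We may assume $\lambda\le1$. Draw $\xi\in[0,1]^d$ with independent coordinates of density $\varphi(t)=2\sin^2(\pi t)$. For a profile $w$, let $\hat o_w$ execute $o_{w'}$, where $w':=(1-\lambda)w+\lambda\xi$. This is a $0$-bit option, and $g(x^{\hat o_w}(s),w)\ge W_s(w)-2\lambda$ at every entry.

The function $W_s$ is a maximum of finitely many affine functions, so $\nabla W_s(w')=p^{o_{w'}}(s)$ almost surely. The density $\varphi$ vanishes at $0$ and $1$. For $z\in\{\pm1\}^d$, integration by parts thus gives

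$$z\cdot\big(p^{\hat o_w}(s)-p^{\hat o_w}(s^\circ)\big)=-\frac1\lambda\,\mathbb E\Big[\big(W_s(w')-W_{s^\circ}(w')\big)\sum_iz_i\frac{\varphi'(\xi_i)}{\varphi(\xi_i)}\Big].$$

The summands are independent, with mean zero and variance $4\pi^2$. Hence

$$\|p^{\hat o_w}(s)-p^{\hat o_w}(s^\circ)\|_1\le2\pi\varepsilon\sqrt d/\lambda=2\pi\lambda.$$

Use the abstract actions $x^{\hat o_w}(s^\circ)$, for $w$ in a finite $\lambda$-net of the profiles in the maximum norm. Condition (A) holds with $\varepsilon+4\lambda$. At the profile $w$, such an action exceeds its realization $\hat o_w$ by at most $\varepsilon+2\lambda$. Changing the profile adds at most $2\pi\lambda$. The error is therefore at most $10\lambda$.

*Messages.* Let $\mathcal V$ be a grid of $\lceil1/\varepsilon\rceil^d$ profiles such that every profile is within $\varepsilon/2$ of a grid point. Then $\max_{v\in\mathcal V}g(x^{o_v}(s),w)\ge W_s(w)-\varepsilon$ for all $s$ and $w$. Use the abstract actions $x^{o_v}(s^\circ)$ for $v\in\mathcal V$, which satisfy (A) with $2\varepsilon$. For each abstract action $\tilde x$, entry $s$ and profile $w$,

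$$g(\tilde x,w)\le W_{s^\circ}(w)\le\max_{v\in\mathcal V}g(x^{o_v}(s),w)+2\varepsilon.$$

Since $g$ is affine in $w$, the minimax theorem gives a distribution $\nu_{\tilde x,s}$ on $\mathcal V$ such that

$$g(\tilde x,w)\le\mathbb E_{v\sim\nu_{\tilde x,s}}\,g(x^{o_v}(s),w)+2\varepsilon\qquad\text{for all }w.$$

At entry $s$, the realization of $\tilde x$ draws $v\sim\nu_{\tilde x,s}$, writes it as its message, and executes $o_v$. This proves (R) with $2\varepsilon$. ∎
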